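# A cube root law of the iterated logarithm for threshold autoregressions with superfluous thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuous threshold autoregression with $k\ge1$ thresholds is fitted by least squares with $k+m$ thresholds, a compact parameter set and no minimal spacing. We assume geometric ergodicity, moments of order larger than three, and a marginal density $f$ that is positive and Lipschitz around the range of the thresholds. For $m=1,2$, the distance from a true threshold $r$ to the nearest fitted one obeys a law of the iterated logarithm with rate $(\ln\ln n/n)^{1/3}$ and constant $(12\sigma^2/(b^2f(r)))^{1/3}$. Here $b$ is the change of slope and $\sigma^2$ the innovation variance. For $m=1$, the largest such distance is $n^{-U_n}$, where $U_n$ is asymptotically uniform on $[1/3,1/2]$. If three divides $m$, the distance is almost surely $O(n^{-1/2+\epsilon})$ for every $\epsilon>0$.

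*AMS subject classifications:* primary 62M10; secondary 62F12, 60F15

*Keywords:* Threshold models; Least squares; Strong convergence; Cube root asymptotics

## 1. Introduction

This paper studies how accurately least squares locates the thresholds of a continuous threshold autoregression when too many are fitted. The starting point is Liebscher [13, Corollary 3.1], where the estimator converges almost surely at the rate $(\ln\ln n/n)^{1/2}$. That result rests on two restrictions. The fitted thresholds are kept a fixed distance apart, and each corresponds to a true change of slope, as the identifiability conditions (2.8) and (2.11) of [13] require. We show that either restriction can be removed without losing the exponent $1/2$ for the true thresholds, but not both.

The main results are stated in Section 2, under mixing, moment and density assumptions. With one or two superfluous thresholds, the exact almost sure rate is $(\ln\ln n/n)^{1/3}$, and we find the constant. With one, the exponent of the error is asymptotically random. With three, six, nine and so on, the exponent $1/2$ returns. Section 3 shows that the fixed spacing cannot be relaxed to a power of $n$. Section 4 contains the proofs.

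For the correct number of thresholds, asymptotic normality was proved by Chan and Tsay [3]. Feder [8] showed by example that it fails in segmented regression with too many segments. Hidalgo, Lee and Seo [11] obtained the rate $n^{-1/3}$ in distribution when a discontinuous model is fitted to a continuous one. Upper bounds of order $(\ln n/n)^{1/3}$ for changes of slope in Gaussian regression are given by Zheng, Eckley and Fearnhead [18]. Superfluous components are also known to slow down estimation in mixtures (Chen [4]). We know of no earlier exact rate for the problem treated here, even for independent data.

The proofs use several known ideas. The passage to a stationary process on a logarithmic scale goes back to Darling and Erdős [5]. Redundant components can fit noise by narrow bumps and gain an amount of order $\ln n$; see Fukumizu [10]. Shen, Han and Han [16] located the transition from $\ln\ln n$ to $\ln n$ in the minimax risk of splines at the number of knots needed for such a bump. Cellwise coupling of autoregressive innovations was used by Neumann and Kreiss [14].

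## 2. Main results

Let $\tilde X_t=(X_t,\dots,X_{t-p+1})^\top$, fix $d\in\{1,\dots,p\}$, and suppose that

$$X_{t+1}=g_0(\tilde X_t)+\varepsilon_{t+1},\qquad g_0(z)=a_0+\sum_{j=1}^pa_jz_j+\sum_{i=1}^kb_i(z_d-r_i)_+ .$$

Here $k\ge1$, all $b_i\neq0$, and $r_1<\dots<r_k$ are interior points of a compact interval $I$. We fit

$$g(z\mid\theta)=\bar a_0+\sum_{j=1}^p\bar a_jz_j+\sum_{j=1}^{k+m}\bar b_j(z_d-\bar r_j)_+ .$$

The parameter set $\Theta_m$ is given by $|\bar a_j|,|\bar b_j|\le M_0$ and $\bar r_j\in I$, where $M_0$ exceeds all $|a_j|$ and $|b_i|$. Let $\hat\theta_n$ be any measurable minimizer of $\sum_{t=1}^n(X_{t+1}-g(\tilde X_t\mid\theta))^2$ over $\Theta_m$, with thresholds $\hat r_{n,j}$. Put

$$\Delta_{n,i}=\min_j|\hat r_{n,j}-r_i|,\qquad \Delta_n=\max_i\Delta_{n,i}.$$

Thus each true threshold is compared with the fitted threshold most favourable to it.

**Condition $\mathscr C$.**

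(i) The $\varepsilon_t$ are i.i.d. with mean zero and variance $\sigma^2>0$, and $\varepsilon_{t+1}$ is independent of $\tilde X_1,\dots,\tilde X_t$.

(ii) The chain $\{\tilde X_t\}$ is stationary and geometrically ergodic, and $\tilde X_t$ has a density.

(iii) $\mathbb E|\varepsilon_t|^\gamma+\mathbb E|X_t|^\gamma<\infty$ for some $\gamma>3$.

(iv) The density $f$ of $X_t$ is positive and Lipschitz on a compact interval $I'$ containing $I$ in its interior.

The condition holds, for instance, for $X_{t+1}=\frac12(X_t)_++\varepsilon_{t+1}$ with normal innovations. Compared with [13, Corollary 3.1], it asks more of $f$ and fewer moments.

**Theorem 2.1.** *Assume Condition $\mathscr C$ and let $m\in\{1,2\}$. Then, for every $i$,*

$$\limsup_{n\to\infty}\Big(\frac n{\ln\ln n}\Big)^{1/3}\Delta_{n,i}=\Big(\frac{12\sigma^2}{b_i^2f(r_i)}\Big)^{1/3}\quad a.s.$$

**Theorem 2.2.** *Assume Condition $\mathscr C$ and let $m=1$. Then $-\ln\Delta_n/\ln n$ converges in distribution to the uniform law on $[1/3,1/2]$.*

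In particular, for $m=1$ we have $n^{1/2}\Delta_n\to\infty$ and $n^{1/3}\Delta_n\to0$ in probability. No deterministic normalization of $\Delta_n$ has a limit law on $(0,\infty)$.

**Theorem 2.3.** *Assume Condition $\mathscr C$ and let $m$ be divisible by three. Then $\Delta_n=O(n^{-1/2+\epsilon})$ a.s. for every $\epsilon>0$.*

For the remaining values $m=4,5,7,8,\dots$ we obtain only $\Delta_n=O((\ln n/n)^{1/3})$ a.s., from Lemma 4.1(a) and (F1) below. We do not determine their exact rates.

The mechanism is as follows. Replacing $r_i$ by the two thresholds $r_i\pm x$ raises the expected squared error only by a multiple of $|x|^3$. Hence the second-order growth condition of Shapiro [15], on which [13] relies, fails even when distance is measured to the set of all true parameters. One or two superfluous thresholds fit noise best by splitting true thresholds. Three gain much more by forming a narrow bump elsewhere, and then they leave the true thresholds alone.

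## 3. Separated thresholds

Now minimize only over those $\theta\in\Theta_m$ whose thresholds are at least $\eta_n\in(0,1]$ apart. We suppose that this set contains a representation of $g_0$ for all large $n$. Let $\Delta_n'$ be the corresponding error.

**Corollary 3.1.** *Assume Condition $\mathscr C$.*

(a) *For every $m$, $\Delta_n'=O\big((\ln n/(n\eta_n))^{1/2}\big)$ a.s.*

(b) *If $m=1$ and $\eta_n=n^{-\beta}$ with $0<\beta<1/3$, then $-\ln\Delta'_n/\ln n$ converges in distribution to the uniform law on $[(1-\beta)/2,1/2]$.*

A fixed spacing therefore preserves the exponent $1/2$ for every $m$. A spacing that shrinks like a power of $n$ loses it already for $m=1$.

## 4. Proofs

We assume Condition $\mathscr C$ and rescale so that $\sigma=1$. "Eventually" means almost surely for all large $n$. The letters $C,c$ denote nonrandom positive constants, and all $O$ and $o$ terms are uniform in the functions concerned. Put

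$$L=\ln n,\qquad \ell=\ln L,\qquad\lambda=L^8,\qquad\delta=(L/n)^{1/2},\qquad Y_t=X_{t-d+1}.$$

Norms and inner products refer to $L^2$ of the law of $\tilde X_t$. A function on $I'$ is regarded as a function of $z_d$ that vanishes outside $I'$. Let $\mathcal S$ consist of the possibly discontinuous functions on $I'$ with at most $N_0$ linear pieces, where $N_0=N_0(k,m)$ is large. Let $E$ be spanned by the $z_j$, $j\ne d$, and by $1_U(z_d)$ and $z_d1_U(z_d)$ for the two components $U$ of $\mathbb R\setminus I'$.

Since $\tilde X_t$ has a density, the finite-dimensional space $E$ meets the closed space $L^2(I',f)$ only in zero. This and Hölder's inequality give, for $v\in E$, $s\in L^2(I',f)$ and intervals $J\subset I'$,

$$\|v\|+\|s\|\le C\|v+s\|,\qquad\|v1_J\|\le C\|v\||J|^{1/6}.\tag{4.1}$$

If $s$ is linear on $J$, then

$$\sup_J|s|+|J||s'|\le C\|s1_J\||J|^{-1/2}.\tag{4.2}$$

Write $h_\theta=g(\cdot\mid\theta)-g_0=v+s$ with $v\in E$ and $s\in\mathcal S$. Its *nodes* are the true thresholds, the fitted thresholds and the endpoints of $I'$. Let $d_{i,1}\le d_{i,2}\le\cdots$ be the distances from $r_i$ to the fitted thresholds, continued by $\infty$. Put $\varrho(z)=\min_i|z-r_i|$. Let $c_0$ be one third of the least distance among $r_1,\dots,r_k$ and the endpoints of $I$.

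**Lemma 4.1.** *Let $h=h_\theta=v+s$.*

(a) $\sup|s|+d_{i,1}\le C\|h\|^{2/3}$.

(b) *Let $W\le c_0$, and suppose that all fitted thresholds closer than $W$ to $r_i$ are within $W/2$ of it. With sums over these thresholds,*

$$\Big|\sum\bar b_j-b_i\Big|\le C\|h\|W^{-3/2},\qquad\Big|\sum\bar b_j(\bar r_j-r_i)\Big|\le C\|h\|W^{-1/2}.$$

(c) $d_{i,1}^2\min(d_{i,2},1)\le C\|h\|^2$.

(d) *If $m\le2$, then $|s(z)|\le C\|h\|\varrho(z)^{-1/2}$.*

**Proof.** (a) Both $s$ and its Lipschitz constant are uniformly bounded. So $|s|\ge\frac12\sup|s|$ on an interval of length $c\sup|s|$, which gives the first bound. On either side of $r_i$, $s$ is linear over the length $\min(d_{i,1},c_0)$, and the two slopes differ by $|b_i|$. Apply (4.2).

(b) Let $s_\pm$ be the linear functions that agree with $s$ between $r_i\pm W/2$ and $r_i\pm W$. By (4.2), they are bounded by $C\|h\|W^{-1/2}$ on $[r_i-W,r_i+W]$. The claim follows from $s_+-s_-=\sum\bar b_j(z-\bar r_j)-b_i(z-r_i)$.

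(c) Put $W=\min(d_{i,2},c_0)$ and let $C'$ be large. If $W\le C'\|h\|^{2/3}$, use (a). Otherwise (b) applies to a single threshold, whose coefficient has modulus at least $|b_i|/2$.

(d) If $\varrho(z)\le C'\|h\|^{2/3}$, use (a). If $z\notin I$, use (4.2). Otherwise, by (a), the interval of radius $c\varrho(z)$ about $z$ lies in $I'$ and contains at most two nodes. Then either the piece containing $z$ or both of its neighbours have length at least $c\varrho(z)/2$. Apply (4.2) and the continuity of $s$. □

When $\|h\|$ is small, the fitted thresholds nearest to $r_1,\dots,r_k$ are distinct. We call the other $m$ *spare*.

We next replace the data by Gaussian noise. Let $\mu(dt,dz)=f(z)\,dt\,dz$. Let $\nu(A)$ count the *visits* to $A$, that is, the $t$ with $(t,Y_t)\in A$.

**Lemma 4.2.** *Eventually the following hold.*

(a) *$|\nu(A)-\mu(A)|\le C(\mu(A)^{1/2}+1)L^2$ for all $A=(n_1,n_2]\times J$ with integers $0\le n_1<n_2\le n$ and intervals $J\subset I'$.*

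(b) *If $h=v+s$ with $v\in E$, $s\in\mathcal S$ and $\sup|s|\le C\|h\|^{2/3}$, then*

$$\Big|\sum_{t\le n}h(\tilde X_t)^2-n\|h\|^2\Big|\le n^{-1/7}(1+n\|h\|^2).$$

**Proof.** The chain is $\beta$-mixing at an exponential rate [6]. Split the indices into progressions of step $\lceil CL\rceil$. By Berbee's lemma [2], each progression agrees with an i.i.d. sample outside an event of probability $O(n^{-11})$. For $0\le\varphi\le M$, Bernstein's inequality then gives, with probability $1-O(n^{-10})$,

$$\Big|\sum_{n_1<t\le n_2}(\varphi(\tilde X_t)-\mathbb E\varphi)\Big|\le C\big(\sqrt{n_2-n_1}\,\|\varphi\|+M\big)L^2 .$$

Apply this to intervals with endpoints on a grid of mesh $1/n$. Monotonicity gives (a).

Eventually $|\tilde X_t|\le n^{1/3}$ for all $t\le n$. Truncate at this level and treat positive and negative parts separately. For basis elements $v,v'$ of $E$, finiteness of third moments shows that the centred sums of $vv'$ are $O(n^{2/3}L^2)$. Those of $v1_J$ and $1_J$ are $O(n^{1/2}L^2)$ uniformly in $J$. Integration by parts bounds the error in (b) by

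$$CL^2\big(n^{2/3}\|h\|^2+n^{1/2}\|h\|^{5/3}+n^{1/2}\|h\|^{4/3}\big)\le CL^2n^{-1/6}(1+n\|h\|^2).\qquad\square$$

Put $S_n(h)=\sum_{t\le n}\varepsilon_{t+1}h(\tilde X_t)$. By independence and the Borel–Cantelli lemma, eventually $|\varepsilon_{t+1}|(1+|\tilde X_t|)\le n^{1/\gamma}$ for all $t\le n$. For martingale differences $D_t$ whose conditional variances sum to $V$, Freedman's inequality [9], applied to $\min(D_t,y)$, gives

$$\mathbb P\Big\{\sum D_t\ge x,\ V\le V_0,\ \max D_t\le y\Big\}\le\exp\Big(-\frac{x^2}{2V_0+2xy}\Big).\tag{4.3}$$

**Proposition 4.3.** *On an enlarged probability space there is a Gaussian white noise $B$ on $(0,\infty)\times I'$ with intensity $\mu$ and the following property. With $B_n(s)=\int_{(0,n]\times I'}s(z)\,B(dt,dz)$, eventually*

$$|S_n(1_J)-B_n(1_J)|\le n^{1/2-c}(|J|+n^{-1/3})^{1/2}\quad\text{for all intervals }J\subset I'.$$

**Proof.** Fix $0<\kappa<\min(1/9,1/3-1/\gamma)$. For each power of two $N$, cut $(N/2,N]\times I'$ into a grid of rectangles $R$, with integer time endpoints and sides of order $N^{1-\kappa}$ and $N^{-1/3-\kappa}$. Put $\nu_R=\lfloor(1-N^{-\kappa})\mu(R)\rfloor$. By Lemma 4.2, eventually

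$$0\le\nu(R)-\nu_R\le3N^{-\kappa}\mu(R).$$

Let $V_R$ be the sum of $\varepsilon_{t+1}$ over the first $\nu_R$ visits to $R$, completed by fresh copies if there are too few visits.

The $V_R$ are independent, and each is distributed as a sum of $\nu_R$ innovations. Indeed, let $\varphi$ be the characteristic function of $\varepsilon_t$, and let $V_R(t)$ and $\nu_R(t)$ be the sum and the number of terms collected by time $t$. For finitely many real $\alpha_R$,

$$\prod_Re^{\mathrm i\alpha_RV_R(t)}\varphi(\alpha_R)^{\nu_R-\nu_R(t)}$$

is a bounded martingale, which identifies the joint characteristic function.

Couple each $V_R$ to a standard normal $\eta_R$ by an independently randomized quantile transform. The mean central limit theorem [7] gives $\mathbb E|\nu_R^{-1/2}V_R-\eta_R|\le C\nu_R^{-1/2}$. The third moment of this difference is bounded, so its second moment is at most $C\nu_R^{-1/4}$. Hence the variables $D_R=V_R-\mu(R)^{1/2}\eta_R$ are independent and centred, with $\mathbb ED_R^2\le CN^{-\kappa}\mu(R)$. Choose $B$ with $B(R)=\mu(R)^{1/2}\eta_R$.

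Let $A=(N/2,n]\times J$ with $n\le N$, and let $A^\circ$ be the union of the $R\subset A$. Put $V_0=N^{1-\kappa}(|J|+N^{-1/3})$. The sum of the innovations over the visits to $A$, minus $B(A)$, consists of three terms:

- $\sum_{R\subset A}D_R$, whose variance is at most $CV_0$;
- the sum of the remaining innovations, which are selected predictably and eventually number at most $CV_0$;
- $-B(A\setminus A^\circ)$, whose variance is at most $CV_0$.

By (4.3), eventually $|V_R|\le\mu(R)^{1/2}\ln N$ for all $R$. Thus the innovations and the $D_R$ are eventually bounded by $V_0^{1/2}/\ln N$. Applying (4.3) again, and the normal tail bound, all three terms are eventually at most $V_0^{1/2}\ln N$ in modulus. This holds simultaneously for all $n$ and all $J$ with endpoints on a grid of mesh $1/N$. Moving an endpoint within one mesh costs $O(N^{1/\gamma}\ln^2N)$. Summation over $N\le2n$ completes the proof. □

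The reflection principle on a grid of mesh $1/n$ shows that eventually

$$|B_n(1_J)|\le C\sqrt{L(n|J|+1)}\quad\text{for all }J.\tag{4.4}$$

Integration by parts and (4.2) now give, for $s\in\mathcal S$,

$$\begin{aligned}|B_n(s)|&\le C\sqrt L\,(\sqrt n\|s\|+\sup|s|),\\ |S_n(s)-B_n(s)|&\le Cn^{-c}(\sqrt n\|s\|+n^{1/3}\sup|s|).\end{aligned}\tag{4.5}$$

The variable $e_n=\sup\{|S_n(v)|/\sqrt n:v\in E,\ \|v\|\le1\}$ is bounded in probability. It is $O(\sqrt\ell)$ a.s., by the law of the iterated logarithm for stationary ergodic martingale differences [17].

Define the *gain* and its maximum by

$$G_n(h)=2S_n(h)-n\|h\|^2,\qquad\Lambda_n(m)=\max_{\theta\in\Theta_m}G_n(h_\theta)\ge0.$$

Call $h=v+s$, with $v\in E$ and $s\in\mathcal S$, *regular* if $\|h\|=O(\delta)$ and $\sup|s|=O(\delta^{2/3})$. The estimator maximizes $2S_n(h_\theta)-\sum h_\theta(\tilde X_t)^2$. Therefore (4.5) and Lemmas 4.1(a) and 4.2(b) yield the following facts, almost surely.

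**(F1)** $\|h_{\hat\theta_n}\|\le C\delta$ for large $n$, and $G_n(h_{\hat\theta_n})=\Lambda_n(m)+o(1)$. The maximizers of $G_n(h_\theta)$ obey the same norm bound.

**(F2)** $G_n(s)=2B_n(s)-n\|s\|^2+o(1)$ for regular $s\in\mathcal S$.

**(F3)** $G_n(h)=G_n(h')+o(1)$ for regular $h,h'$ with $\|h-h'\|=O(\delta\lambda^{-1/2})$.

We now describe the splitting of a threshold. For $|x|\le|y|$ and $x\ne y$, let

$$\psi_{x,y}(z)=\frac{y(z-x)_+-x(z-y)_+}{y-x}-z_+,\qquad\psi_{0,0}=0.$$

This is a triangular function with nodes $0,x,y$ and height at most $|x|$. Its squared integral is $x^2y^2/(3|x|+3|y|)$ if $xy\le0$, and $x^2|y|/3$ otherwise. Consequently,

$$\frac{|x|^3}6\le\frac{x^2|y|}6\le\int\psi_{x,y}^2\le\frac{x^2|y|}3,\qquad\int\psi_{-x,x}^2=\frac{|x|^3}6.\tag{4.6}$$

A *hat* of *width* $|y|$ is a function $\phi_{i,x,y}=b_i\psi_{x,y}(\cdot-r_i)$ with $|y|\le C|y-x|$ and norm $O(\delta)$. Hats are regular and uniformly Lipschitz.

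**Lemma 4.4.** *Let $n^{-1/3}\le w\le\lambda^{-2}$. Eventually the following hold.*

(a) *Suppose that $\theta\in\Theta_m$, $\|h_\theta\|=O(\delta)$, $d_{i,j}\le w$ and $d_{i,j+1}\ge\lambda w$, where $j\in\{2,3\}$. Merge the $j$ thresholds nearest to $r_i$ into one, with coefficient $b^*=\sum\bar b_a$ and position $r^*=\sum\bar b_a\bar r_a/b^*$. This gives $\theta'\in\Theta_{m-j+1}$ with $|r^*-r_i|\le L^{-3}(nw)^{-1/2}$. The function $u=h_\theta-h_{\theta'}$ is regular, vanishes outside $[r_i-w,r_i+w]$, and satisfies*

$$G_n(h_\theta)=G_n(h_{\theta'})+G_n(u)+o(1).\tag{4.7}$$

*If $j=2$ and the merged thresholds are $r^*+x$ and $r^*+y$, with $|x|\le|y|$, then $u$ may be replaced in (4.7) by the hat $\phi_{i,x,y}$.*

(b) *Suppose that $\theta'\in\Theta_{m-1}$ has $\|h_{\theta'}\|=O(\delta)$ and $d_{i,2}\ge\lambda w$. Let $\phi_{i,x,y}$ be a hat with $|y|\le w$ and $x/y\le1/\lambda$. Splitting the nearest threshold $r^*$ into $r^*+x$ and $r^*+y$ gives $\theta\in\Theta_m$ for which (4.7) holds with $u=\phi_{i,x,y}$.*

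**Proof.** Lemma 4.1(b), with $W=\lambda w$, gives $|b^*-b_i|\le C\delta W^{-3/2}\le1/\lambda$ and $|r^*-r_i|\le C\delta W^{-1/2}$.

On $[r_i-W,r_i+W]$, the $\mathcal S$-component of $h_{\theta'}$ equals $s_-$ to the left of $r_i$ and $r^*$, equals $s_+$ to their right, and is linear between them. It is therefore $O(\delta W^{-1/2})$ there. Hence $h_{\theta'}$ and $u$ are regular, and (4.1) gives

$$n|\langle h_{\theta'},u\rangle|\le CL(\lambda^{-1/2}+w^{1/6})=o(1).$$

This proves (4.7). For $j=2$ we have $u=b^*\psi_{x,y}(\cdot-r^*)$. Thus

$$\|u-\phi_{i,x,y}\|\le C|b^*-b_i|\delta+C|r^*-r_i|w^{1/2}=O(\delta\lambda^{-1/2}),$$

and (F3) applies.

In (b), take the coefficients $b^*y/(y-x)$ and $-b^*x/(y-x)$. Their moduli are at most $|b_i|+o(1)<M_0$, and the same estimates apply. □

Let $m\in\{1,2\}$, and let $\phi_1,\dots,\phi_m$ be hats with $x_j/y_j\le1/\lambda$ and widths in $[n^{-1/3},\lambda^{-2}]$. If $m=2$, assume $|y_2|\le|y_1|/(2\lambda)$. Splitting successively, starting from a maximizer in $\Theta_0$, gives

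$$\Lambda_n(m)\ge\Lambda_n(0)+\sum_{j=1}^mG_n(\phi_j)+o(1).\tag{4.8}$$

Next we introduce the Gaussian quantities that control the gains. Let $\xi$ be an isonormal process on $L^2(I',f)$. Unless stated otherwise, $\xi=\xi_n:=B_n/\sqrt n$. Put $w_*=\lambda^2n^{-1/3}$. A width is *narrow* if it is less than $w_*$, and *wide* if it lies in $[w_*,\lambda^{-2}]$.

Let $\chi_{i,y}(z)=1-(z-r_i)/y$ between $r_i$ and $r_i+y$, and zero elsewhere. Put

$$Z_i(y)=(3/|y|)^{1/2}\,\xi(\chi_{i,y}/\sqrt f).$$

The $2k$ processes $t\mapsto Z_i(\pm e^{-t})$, $e^{-t}\le c_0$, are independent and stationary, with covariance

$$\tfrac32e^{-|t|/2}-\tfrac12e^{-3|t|/2}=1-\tfrac38t^2+o(t^2).$$

For a stationary Gaussian process $Z$ with this covariance, the limit theorem for maxima and minima [12, Section 11.1] states that

$$\lim_{T\to\infty}\mathbb P\Big\{\max_{[0,T]}Z^2\le2\ln T+x\Big\}=\exp(-c_1e^{-x/2}),\qquad c_1=\frac{\sqrt3}{2\pi}.\tag{4.9}$$

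By (4.4), deleting the part of $\chi_{i,y}$ within $|y|/\lambda$ of $r_i$ changes $Z_i(y)$ by $O(L^{-3})$, uniformly over wide $|y|$. These *truncated* variables are independent when their widths differ by a factor of at least $\lambda$.

Fix a large constant $K$. Let $\mathcal K(w,w')$ consist of the $u\in\mathcal S$ with $\|u\|\le1$ and

$$|u(z)|\le K\max(\varrho(z),w)^{-1/2}\,1\{\varrho(z)\le w'\}.$$

Put $\zeta(w,w')=\sup_{u\in\mathcal K(w,w')}\xi(u)$ and

$$\zeta_0=\zeta(n^{-1/3},w_*),\qquad\zeta_1=\zeta(\lambda^{-3},|I'|),\qquad\zeta_2=\max_w\zeta(w/(2\lambda),w),$$

where $w$ runs through the powers of two in $[w_*,2\lambda^{-2}]$. Call $\xi$ *typical* if

$$\begin{gathered}\zeta_0\le\ell^{1/4},\qquad\zeta_1\le\ell^{1/4},\qquad\zeta_2^2\le3\ell,\\ \max_{i,\ |y|\text{ wide}}Z_i(y)^2\le2\ell+\tfrac1{16}\ln\ell,\qquad\max_{n^{-0.2}\le y\le n^{-0.1}}Z_1(y)^2\ge2\ell-\tfrac1{16}\ln\ell.\end{gathered}\tag{4.10}$$

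**Lemma 4.5.** *For $w\le w'$ and $x>0$,*

$$\mathbb P\big\{\zeta(w,w')>C\sqrt{\ln\ln(16w'/w)}+x\big\}\le e^{-x^2/2}.$$

*The process $\xi$ is typical with probability tending to one. With probability $1-O(L^{-2})$, all of $\zeta_0,\zeta_1,\zeta_2$ and $|Z_i(y)|$, for $|y|$ wide, are at most $C\sqrt\ell$.*

**Proof.** Let $\Omega(a)$ be the supremum of $a^{-1/2}|\xi(1_J)|$ over the intervals $J$ lying within distance $a$ of some $r_i$. By reflection, $\mathbb P\{\Omega(a)>x\}\le Ce^{-cx^2}$.

Cut the pieces of $u\in\mathcal K(w,w')$ at the $r_i$ and at the midpoints between them. For a nonzero piece $J$, put $a=\max(\sup_J\varrho,w)$. Then $\sup_J|u|\le Ca^{-1/2}$. This follows from (4.2) if $|J|\ge a/2$, and from the definition of $\mathcal K$ otherwise. Integration by parts gives $\zeta(w,w')\le C\max\Omega(a)$, the maximum being over powers of two in $[w,2w']$. Hence $\mathbb E\zeta(w,w')\le C\sqrt{\ln\ln(16w'/w)}$.

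The first assertion is now the Gaussian concentration inequality [1, Theorem 2.1.1]. The second follows from the first, a union bound over $O(L)$ widths, and (4.9). The third follows from the tail bound for $\Omega$, since also $|Z_i(y)|\le C\Omega(|y|)$. □

For $m=2$, a *triple* is the function $u$ of Lemma 4.4(a) with $j=3$ and $w=\max(d_{i,3},n^{-1/3})$. We call $w$ its width.

**Lemma 4.6.** *Let $m\le2$. Eventually the following hold.*

(a) *A wide hat has $|x/y|\le1/\lambda$ and gain at most $Z_i(y)^2+o(1)$. For each $i$ and each wide $|y|$, some hat has gain $Z_i(y)^2+o(1)$.*

(b) *If $u$ is a narrow hat or triple, then $u/\max(\|u\|,n^{-1/2})\in\mathcal K(n^{-1/3},w_*)$. Hence*

$$G_n(u)\le2\zeta_0\max(\sqrt n\|u\|,1)-n\|u\|^2+o(1)\le\zeta_0^2+1+o(1).\tag{4.11}$$

(c) *If $\theta\in\Theta_m$ and $\|h_\theta\|=O(\delta)$, then successive mergings lead to some $\theta^*$ with*

$$G_n(h_\theta)=G_n(h_{\theta^*})+\Sigma+o(1),\qquad G_n(h_{\theta^*})\le C(\zeta_1+e_n)^2+o(1).$$

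*Here $\Sigma$ is either the total gain of at most $m$ narrow or wide hats, or the gain of one triple. The triple is narrow or has gain at most $\zeta_2^2+o(1)$. If there are $m$ hats, then $\theta^*\in\Theta_0$.*

**Proof.** (a) By (4.6), $|x/y|\le C\delta|y|^{-3/2}\le1/\lambda$. The hat differs from $-\operatorname{sgn}(y)\,b_ix\chi_{i,y}$ by at most $C|x|^{3/2}=O(\delta\lambda^{-1/2})$ in norm. By (F2) and (F3), maximizing over $x$ gives $\xi(\chi_{i,y})^2/\|\chi_{i,y}\|^2+o(1)$. Since $f$ is Lipschitz, (4.4) and integration by parts give $\xi(\chi_{i,y})/\|\chi_{i,y}\|=Z_i(y)+O(|y|\sqrt L)$ and $Z_i(y)=O(\sqrt L)$.

(b) A triple is itself of the form $h_\theta$, for a model with the single true threshold $r^*$ and two spare ones. A hat is of this form with $r^*=r_i$. Lemma 4.1(a) and (d) give

$$|u(z)|\le C\min\big(\|u\|^{2/3},\ \|u\||z-r^*|^{-1/2}\big).\tag{4.12}$$

Since $|r^*-r_i|\le n^{-1/3}$, the claim follows.

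(c) Suppose that $d_{i,2}<\lambda^{-3}$ for some $i$. If $d_{i,3}\ge\lambda\max(d_{i,2},n^{-1/3})$, merge two thresholds and repeat. Otherwise $m=2$ and $d_{i,3}\le\lambda^{-2}$, and we merge three.

If the resulting triple has a wide width $w$, then $d_{i,2}>w/\lambda$, while $d_{i,1}=o(w/\lambda)$. Each node of $u$ then has at most one other node within distance $w/(2\lambda)$, so it adjoins a linear piece of at least that length. By (4.2), $\sup|u|\le C\|u\|(\lambda/w)^{1/2}$. Together with (4.12), this gives $\xi(u)\le\zeta_2\|u\|$, and hence the bound on the gain.

The procedure stops when all $d_{i,2}\ge\lambda^{-3}$. At that point each node of $h_{\theta^*}=v+s$ has at most one other node within distance $\lambda^{-3}/2$. The same argument and Lemma 4.1(d) give $\xi(s)\le C\zeta_1\|h_{\theta^*}\|$. Finally, $S_n(v)\le Ce_n\sqrt n\|h_{\theta^*}\|$ by (4.1). □

**Lemma 4.7.** *Almost surely:*

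(a) $\zeta_0^2\le(2+o(1))\ell$;

(b) *$\max\{Z_1(y)^2:n^{-\alpha'}\le y\le n^{-\alpha}\}\ge(2-o(1))\ell$ for fixed $0<\alpha<\alpha'<1/3$;*

(c) *$\Lambda_n(m)\ge\Lambda_n(m-1)+(2-o(1))\ell$ for $m=1,2$.*

**Proof.** Fix $1<q<2$ and $\epsilon\in(0,1)$, and let $N_a=\lceil q^a\rceil$.

(a) For $N_{a-1}\le n\le N_a$, the classes defining $\zeta_0$ lie in one class $\mathcal K(w,w')$ with $w'/w\le C\lambda^2$. By Lévy's maximal inequality and Lemma 4.5, the probability that $\zeta_0^2>q(2+\epsilon)\ell$ somewhere in this block is $O(a^{-1-\epsilon/3})$. Apply the Borel–Cantelli lemma and let $q\downarrow1$, $\epsilon\downarrow0$.

(b) At $n=N_a$ there are at least $cL/\ell$ independent truncated variables with widths in $[n^{-\alpha'},n^{-\alpha}/2]$. Their maximum falls below $\sqrt{(2-\epsilon)\ell}$ with probability at most $\exp(-L^{\epsilon/3})$ for large $a$, which is summable.

Keep the maximizing $y$ fixed. After time $N_a$, the process $\sqrt nZ_1(y)$ has Brownian increments independent of this choice. Up to time $N_{a+1}$ they exceed $\sqrt{5(q-1)N_a\ln a}$ in modulus with probability $O(a^{-2})$. Again let $q\downarrow1$, $\epsilon\downarrow0$.

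(c) By (b) and Lemma 4.6(a), there are hats $\phi_1,\phi_2$ at $r_1$ with gains at least $(2-o(1))\ell$. Their widths can be taken in $[n^{-0.2},n^{-0.1}]$ and $[n^{-0.3},n^{-0.27}]$, respectively. Take a maximizer in $\Theta_{m-1}$. If it has $d_{1,2}\ge n^{-1/4}$, split with $\phi_2$.

Otherwise $m=2$, and merging gives $\Lambda_n(1)\le\Lambda_n(0)+G_n(\phi)+o(1)$ for a hat $\phi$ of width at most $2n^{-1/4}$. If $\phi$ is wide, apply (4.8) to $\phi_1,\phi$. If it is narrow, its gain is at most $(2+o(1))\ell$ by (a), and we apply (4.8) to $\phi_1,\phi_2$. □

**Proof of Theorem 2.1.** (a) *Upper bound.* Consider a large $n$ with $\Delta_{n,i}\ge n^{-1/3}$. By (F1) and Lemma 4.1(c), the estimator has $w:=d_{i,2}\le CLn^{-1/3}$.

If $d_{i,3}<\lambda w$, then $m=2$ and merging gives a narrow triple. By (4.11) and Lemma 4.7(a), $\Lambda_n(2)\le\Lambda_n(0)+(2+o(1))\ell$. This contradicts Lemma 4.7(c).

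We may therefore merge two thresholds. This gives a narrow hat $\phi=\phi_{i,x,y}$ with $|x|=\Delta_{n,i}+o(n^{-1/3})$ and

$$G_n(\phi)\ge\Lambda_n(m)-\Lambda_n(m-1)+o(1)\ge(2-o(1))\ell.$$

By (4.11) and Lemma 4.7(a), $(\sqrt n\|\phi\|-\zeta_0)^2=o(\ell)$, so $n\|\phi\|^2\le(2+o(1))\ell$. Now (4.6) yields $nb_i^2f(r_i)|x|^3\le(12+o(1))\ell$, as required.

(b) *Lower bound.* We show that one symmetric hat beats all wide hats infinitely often. Put $\tau^2=2\ell+\frac14\ln\ell$, and choose $\phi^*=\phi_{i,-\omega,\omega}$ with $n\|\phi^*\|^2=\tau^2$. By (4.6),

$$\omega^3\sim\frac{12\ell}{nb_i^2f(r_i)}.$$

Let $e=\phi^*/\|\phi^*\|$. Given an isonormal $\xi$, let $\tilde\xi=\xi+(\eta-\xi(e))\langle e,\cdot\rangle$, where $\eta$ is an independent standard normal variable. Then $\tilde\xi$ is isonormal and independent of $\xi(e)$. Hence

$$\mathbb P\{\tau\le\xi(e)\le\tau+1,\ \tilde\xi\text{ is typical}\}\ge c\tau^{-1}e^{-\tau^2/2}\ge cL^{-1}\ell^{-5/8}.$$

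On this event $|\eta|=|\tilde\xi(e)|\le\ell^{1/4}$. The functions defining $\zeta_1$, $\zeta_2$ and the wide $Z_j(y)$ have inner products $O(\ell^{1/6}\lambda^{-1/2})$ with $e$. Thus $\xi$ has the following property.

**(P)** $\xi(e)\ge\tau-o(1/\ell)$; the process $\xi-\tau\langle e,\cdot\rangle$ has $\zeta_0\le3\ell^{1/4}+o(1)$; and the last four inequalities of (4.10) hold for $\xi$ up to $o(1)$.

Take $n_j=\lceil\exp(j(\ln j)^{1/4})\rceil$ and $\rho_j=n_{j-1}/n_j$. Then

$$\xi_{n_j}=\sqrt{1-\rho_j}\,\xi_j'+\sqrt{\rho_j}\,\xi_{n_{j-1}}$$

with independent isonormal processes $\xi'_j$. Since $\sum_jj^{-1}(\ln j)^{-7/8}=\infty$, almost surely infinitely many $\xi_j'$ have property (P) for $n=n_j$. By the last assertion of Lemma 4.5 and the Borel–Cantelli lemma, replacing $\xi_j'$ by $\xi_{n_j}$ changes $\xi(e)$, the $\zeta$'s and the $Z$'s by $O(\sqrt{\rho_j\ell})=o(1/\ell)$. So $\xi_n$ has property (P) for infinitely many $n=n_j$.

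At these times $e_n=o(\sqrt\ell)$. To see this, let $v$ be a unit basis vector of $E$ and $\epsilon>0$. By (4.1), $\langle e,v\rangle\to0$. By Lemma 4.2(b), applied to $\phi^*\pm\epsilon\|\phi^*\|v$, the martingale $S_n(e\pm\epsilon v)$ has total conditional variance $(1+\epsilon^2+o(1))n$. Its increments are $O(n^{1/\gamma+1/6})=O(n^{1/2-c})$. Thus (4.3) and the Borel–Cantelli lemma give, along the whole sequence $n_j$,

$$S_n(e\pm\epsilon v)\le\big(\sqrt{1+\epsilon^2}+o(1)\big)\sqrt{2n\ell}.$$

Under (P) we have $S_n(e)\ge(1-o(1))\sqrt{2n\ell}$. Hence $|S_n(v)|\le(\epsilon/2+o(1))\sqrt{2n\ell}$, and $\epsilon$ is arbitrary.

From now on $n$ is one of these times. By (P), (F2) and Lemma 4.6(b), every narrow hat or triple $u$ satisfies

$$\begin{aligned}G_n(u)&\le2n\langle u,\phi^*\rangle-n\|u\|^2+C\ell^{1/4}(\sqrt n\|u\|+1)\\&\le2\ell-\tfrac12n\|u-\phi^*\|^2+o(\ell).\end{aligned}\tag{4.13}$$

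Also $G_n(\phi^*)\ge\tau^2+o(1)$. Apply (4.8) to $\phi^*$ and, if $m=2$, to the wide hat supplied by the last inequality of (4.10). This gives

$$\Lambda_n(m)\ge\Lambda_n(0)+2m\ell+\tfrac3{16}\ln\ell+o(1).\tag{4.14}$$

Decompose the estimator by Lemma 4.6(c). The gain of $h_{\theta^*}$ is at most $o(\ell)$, that of a hat is at most $(2+o(1))\ell$, and that of a triple is at most $(3+o(1))\ell$. So (4.14) forces exactly $m$ hats. Then $\theta^*\in\Theta_0$, and the hats have total gain at least $2m\ell+\frac3{16}\ln\ell+o(1)$.

Wide hats alone give at most $2m\ell+\frac2{16}\ln\ell+o(1)$. Hence one hat $\phi$ is narrow, and its gain is at least $(2-o(1))\ell$. By (4.13), $\|\phi-\phi^*\|=o(\|\phi^*\|)$.

Thus $\phi=\phi_{i,x,y}$ and $\psi_{x/\omega,y/\omega}\to\psi_{-1,1}$ in $L^2(\mathbb R)$. The ratio $|y|/\omega$ stays bounded, since otherwise (4.6) would make these functions tend uniformly to zero along a subsequence. By compactness, $|x|\sim|y|\sim\omega$. A second merging at $r_i$ produces a width of at least $\lambda n^{-1/3}/2$, so $\phi$ comes from the first merging at $r_i$. Therefore $\Delta_{n,i}=|x|+o(n^{-1/3})\sim\omega$. □

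**Proof of Theorem 2.2.** With probability tending to one, $\xi_n$ is typical and $e_n\le\ell^{1/4}$. Let $M$ be the maximum of $Z_i(y)^2$ over all $i$ and wide $|y|$. By (4.8), $\Lambda_n(1)\ge\Lambda_n(0)+M+o(1)$. Lemma 4.6 then shows that the estimator yields one hat $\phi_{i,x,y}$, that this hat is wide, and that $Z_i(y)^2\ge M+o(1)$.

The gain of this hat tends to infinity, so (4.5) and (4.6) give $1/L\le nx^2|y|\le CL$. By Lemma 4.4, $\Delta_{n,i}\sim|x|$. The other true thresholds have errors $O(\delta)$, by Lemma 4.1(c). Writing $|y|=n^{-V_n}$, we obtain

$$-\ln\Delta_n/\ln n=(1-V_n)/2+o_{\mathbb P}(1).$$

Fix $\alpha\in(0,1/3)$. Let $M'$ and $M''$ be the maxima over the wide widths $|y|\ge n^{-\alpha}$ and $|y|\le n^{-\alpha}/\lambda$, respectively. By (4.9), the maximum over the widths in between is $O_{\mathbb P}(\ln\ell)$. By truncation and (4.9), $e^{\ell-M'/2}$ and $e^{\ell-M''/2}$ converge jointly to independent exponential variables with rates $2kc_1\alpha$ and $2kc_1(1/3-\alpha)$. Hence $\mathbb P\{V_n\le\alpha\}\to3\alpha$, which proves the theorem. □

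**Proof of Corollary 3.1.** Fact (F1) holds for the restricted parameter set, because that set represents $g_0$. Since $d_{i,2}\ge\eta_n/2$, part (a) follows from Lemma 4.1(c).

In (b), splitting is permitted for all wide $|y|\ge2\eta_n$, and merging yields $|y|\ge\eta_n/2$. The maximum of $Z_i(y)^2$ between these two widths is $O_{\mathbb P}(1)$. The preceding proof therefore applies with $[0,\beta]$ in place of $[0,1/3]$ as the range of $V_n$. □

**Proof of Theorem 2.3.** Let $m=3j$ and $0<\epsilon<1/3$. By (F1) and Lemma 4.1(c), it suffices to show that the estimator eventually has $d_{i,2}>n^{-\epsilon}$ for every $i$. This is immediate for $j=0$, so let $j\ge1$.

(a) *A lower bound for the gain.* Fix a small $\kappa>0$ and $j$ disjoint subintervals of $I$. In each, place at least $cn^{1/3}/L$ symmetric triangular functions $u$ with disjoint supports and half-width $Ln^{-1/3}$. Scale them so that $n\|u\|^2=(2/3-\kappa)L$. Their slopes are $O(1/L)$, so any $j$ of them can be added to $g_0$ within $\Theta_m$.

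The variables $\xi_n(u)/\|u\|$ are independent and standard normal. In each subinterval one of them exceeds $\sqrt n\|u\|$, except with probability at most $\exp(-n^{\kappa/3})$ for large $n$. By (F2), and since $\kappa$ is arbitrary,

$$\Lambda_n(m)\ge(2j/3-o(1))L\quad\text{a.s.}\tag{4.15}$$

(b) *Counting the competitors.* Let $h_\theta=v+s$ have norm at most $C\delta$, and suppose that $d_{i,2}\le n^{-\epsilon}$ for some $i$. Call an interval $J$ between consecutive nodes *essential* if $\|s1_J\|\ge\delta\lambda^{-1/2}$. Lemma 4.1(a) gives $|J|\ge n^{-1/3}/\lambda$ for such $J$. Let $J^*$ be the $\lambda^2|J|$-neighbourhood of $J$. Call the true thresholds and the endpoints of $I'$ *anchors*.

Go through the essential intervals in order of increasing length. Mark $J$ if its distance from the anchors exceeds $2\lambda^2|J|$ and $J^*$ is disjoint from the neighbourhoods of the intervals marked earlier.

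For a marked $J$, the set $J^*$ contains a third node. Otherwise (4.2), applied to the two neighbouring pieces, would give $\|s1_J\|\le C\delta/\lambda$. Moreover, $J^*$ is farther than $\lambda n^{-1/3}$ from the anchors, so by Lemma 4.1(a) all its nodes are spare thresholds. Hence at most $j$ intervals are marked. If exactly $j$ are marked, their neighbourhoods contain all spare thresholds, and one marked interval is within $2n^{-\epsilon}$ of $r_i$.

Set $s$ to zero on the inessential intervals. Shrink each essential interval with length in $[2^{-a},2^{1-a})$ to a grid of mesh $2^{-a}/\lambda$. Round the two endpoint values of $s$ towards zero to multiples of $\delta(2^a/\lambda)^{1/2}$. Round $v$ to a net of mesh $\delta\lambda^{-1/2}$. By (F3), the gain changes by $o(1)$.

There are $\lambda^{O(1)}$ choices for $v$, the markings, and the lengths and endpoint values of the intervals. An unmarked $J$ is within $2\lambda^2|J|$ of an anchor or of an earlier interval, so it has $\lambda^{O(1)}$ possible positions. A marked interval has at most $\lambda^{O(1)}n^{1/3}$ positions, and only $\lambda^{O(1)}n^{1/3-\epsilon}$ if it is within $2n^{-\epsilon}$ of $r_i$. We may use the same grids for all $n\in(N/2,N]$, where $N$ is a power of two. The rounded functions then belong to a deterministic set of size at most $N^{j/3-\epsilon+o(1)}$.

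(c) *Comparison.* Let $\Pi$ be the orthogonal projection onto $L^2(I',f)$. By the law of the iterated logarithm, $S_n(v)$ and $B_n(\Pi v)$ are $O(\sqrt{\ell L})$ uniformly over $\|v\|\le C\delta$. Thus every rounded $h$ satisfies

$$G_n(h)\le2B_n(\Pi h)-n\|\Pi h\|^2+o(L).$$

For fixed $u$, the maximal inequality for the martingale $\exp(B_n(u)-n\|u\|^2/2)$ gives

$$\mathbb P\Big\{\sup_n\big(2B_n(u)-n\|u\|^2\big)\ge x\Big\}\le e^{-x/2}.$$

Take $x=(2j/3-\epsilon)\ln N$. The union bound over the rounded functions is $N^{-\epsilon/2+o(1)}$, which is summable over powers of two. Hence, almost surely, all $\theta$ considered in (b) have gain at most $(2j/3-\epsilon+o(1))L$. By (4.15) and (F1), the estimator is eventually not among them. □
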